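# The Computational Price of Not Taking the Square Root of a Count Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that the transformation applied to a count matrix determines how accurately it can be decomposed in polynomial time. Suppose that $n\times n$ independent Poisson counts have means summing to at most $N$, and that a transformation with derivative of order $t^{a-1}$ gives the matrix of means rank at most $m$. With unlimited computation, $m$-dimensional embeddings reach squared Hellinger error $O(nm\log(nN)/N)$ for every $a\ge0$. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, the best worst-case exponent of $1/N$ attainable in polynomial time, allowing factors polynomial in $n$, is exactly $\min\{2a,1/(2a)\}$. Thus only transformations of square-root type lose nothing in the exponent. The lower bound lets $m$ grow with $n$ and permits a small constant fraction of extra dimensions. For the square root itself, we give an efficient method with error $O(nm\log n/N)$, even when most counts are zero.

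## 1 Introduction

A spectral word embedding is obtained by transforming a matrix of co-occurrence counts entry by entry and computing a low-rank singular value decomposition (SVD). The transformation matters a great deal. Stratos, Collins, and Hsu (2015) compared raw counts, the logarithm, the two-thirds power, and the square root, and the square root performed best. They asked whether such a choice can be justified rigorously.

Their consistency theorem cannot decide the matter, since under the model of Brown et al. (1992) all powers preserve rank. Their argument for the square root is instead that it equalizes the variances of the counts. For any other transformation, one would like to weight each entry by its inverse variance. They noted that the weighted problem is hard in general, and left open whether it becomes tractable under natural conditions. If it did, the advantage of the square root would be an artifact of using the SVD.

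In this paper, we prove that the advantage holds against every polynomial-time algorithm with the same output dimension. We give each transformation the most favorable model: the counts are independent Poisson variables, and their transformed means have rank at most $m$. We then determine the best worst-case convergence exponent of $m$-dimensional embeddings (Table 1). With unlimited computation, all transformations have the same exponent. In polynomial time, unless $\mathsf{NP}=\mathsf{RP}$, no algorithm has a better exponent than the unweighted SVD. The only way to keep the optimal exponent is therefore to stabilize the variance before decomposing.

| Transformation | Unlimited computation | Polynomial time |
|---|---|---|
| $\log(1+t)$ | $1$ | $0$ |
| $t^a$, $0<a<1/2$ | $1$ | $2a$ |
| $\sqrt t$ | $1$ | $\mathbf 1$ |
| $t^{2/3}$ | $1$ | $3/4$ |
| $t$ | $1$ | $1/2$ |
| $t^a$, $a>1/2$ | $1$ | $1/(2a)$ |

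Table 1: Supremum of the exponents $r$ for which $m$-dimensional embeddings have worst-case squared Hellinger error $\mathrm{poly}(n)N^{-r}$, where $n$ is the vocabulary size and $N$ the corpus size. The last column assumes $\mathsf{NP}\ne\mathsf{RP}$.

The same proof shows that the variance-weighted objective remains hard to approximate when the model is correct and data are plentiful. We also show that for the square root, the dependence on $n$ and $m$ can be made optimal up to one logarithm, with no lower bound on the means or on the singular values.

## 2 Notation

We write $f(A)$ for the entrywise application of $f$ to a matrix $A$, and $A^{\langle a\rangle}$ for the entrywise power. The all-ones matrix is $J$. The spectral, Frobenius, and nuclear norms are $\|A\|$, $\|A\|_F$, and $\|A\|_*$, and $|u|$ is the Euclidean norm of a vector. The relations $\lesssim$ and $\asymp$ hide positive constants that depend only on the transformation and on other parameters declared to be fixed.

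## 3 Background in count transformations

### 3.1 Count model

Let $X_{ij}\sim\mathrm{Poisson}(\Lambda_{ij})$ be independent counts of word $i$ with context $j$, where $1\le i,j\le n$. For nonnegative matrices, define
$$d(\Lambda,\Lambda'):=\|\Lambda^{\langle1/2\rangle}-\Lambda'^{\langle1/2\rangle}\|_F .$$
We use two standard facts.

**Lemma 3.1.** *(a) $\mathbf E(\sqrt{X_{ij}}-\sqrt{\Lambda_{ij}})^2\le1$. (b) The laws $p,p'$ of the counts under $\Lambda,\Lambda'$ satisfy $\sum_X\sqrt{p(X)p'(X)}=e^{-d(\Lambda,\Lambda')^2/2}$. Their total variation distance is at most $d(\Lambda,\Lambda')$.*

Part (a) follows from $(\sqrt x-\sqrt\lambda)^2\le(x-\lambda)^2/\lambda$. The identity in (b) is a direct summation, and total variation is at most $\sqrt{1-A^2}$ when that sum equals $A$.

### 3.2 Transformations and embeddings

**Definition 3.1.** A *transformation of type* $a\ge0$ is a continuous, strictly increasing, polynomial-time computable function $f:[0,\infty)\to\mathbb R$ that is differentiable on $[1,\infty)$ with $f'(t)\asymp t^{a-1}$ there.

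The power $t^a$ has type $a$, and $\log(1+t)$ has type $0$. The variance-stabilizing transformations of Bartlett (1936) and Anscombe (1948) have type $1/2$. For integers $n,N\ge2$ and $1\le m\le n$, the model associated with $f$ is
$$\mathcal M_f(n,m,N):=\Big\{\Lambda\in\mathbb R_{\ge0}^{n\times n}:\ \sum_{i,j}\Lambda_{ij}\le N,\ \ \operatorname{rank}f(\Lambda)\le m\Big\}.$$
In a Brown model with $m$ classes, the rows of $\Lambda$ within a class are proportional. Such a model therefore meets the rank condition for every positive power.

An *estimator of dimension* $m'$ receives $X$, $m$, and $N$. It returns word and context embeddings $U,V\in\mathbb R^{n\times m'}$, which we identify with $L=UV^\top$. To predict the means, we clip each entry of $L$ to $[f(0),f(N)]$ and apply $f^{-1}$. If $\hat\Lambda$ is the result, the error is
$$\operatorname{err}(L):=d(\hat\Lambda,\Lambda)^2/N .$$
This is the squared Hellinger distance between $\hat\Lambda/N$ and $\Lambda/N$, so all transformations are scored on the same scale.

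An estimator is *efficient* if it is a randomized algorithm with rational output and running time polynomial in $n$, $N$, and $\sum_{i,j}X_{ij}$. Diagonal rescaling preserves rank. Hence the regression and CCA scalings of Stratos et al. (2015), undone after the SVD, give particular efficient estimators.

### 3.3 Variance-weighted objective

The usual first-order approximation to the variance of a transformed count with mean $t\ge1$ is $tf'(t)^2\asymp t^{2a-1}$. Estimating $t$ from the count gives the following form of Eq. (6) of Stratos et al. (2015):
$$\operatorname{obj}(L):=\sum_{i,j}\frac{(f(X_{ij})-L_{ij})^2}{(1+X_{ij})^{2a-1}}.\tag{1}$$
When $a=1/2$, the weights are constant and the SVD minimizes (1) over matrices of rank at most $m$.

## 4 Using transformed counts for estimation

### 4.1 Estimation with unlimited computation

We first record that no transformation poses a statistical obstacle.

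**Proposition 4.1.** *For every transformation $f$, some estimator of dimension $m$ satisfies $\mathbf E\operatorname{err}(L)\lesssim nm\log(nN)/N$ for all $\Lambda\in\mathcal M_f(n,m,N)$.*

This is a standard covering argument, given in Appendix B.

### 4.2 Spectral estimation

Define $\rho(0):=0$ and, for $a>0$,
$$\rho(a):=\min\Big\{2a,\frac1{2a}\Big\}.$$

**Proposition 4.2.** *Let $f$ have type $a$, and let $L$ be the rank-$m$ SVD of $f(\min(X,N))$. Then $\mathbf E\operatorname{err}(L)\lesssim n^2N^{-\rho(a)}$ for all $\Lambda\in\mathcal M_f(n,m,N)$.*

The proof is also in Appendix B. The exponent falls below $1$ because the SVD may spread the noise of the least reliable entries over the most reliable ones. Variance weighting is meant to prevent exactly this.

### 4.3 Choice of data transformation

Our main result is that no efficient estimator can prevent it.

**Theorem 4.3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix a transformation $f$ of type $a\ne1/2$ and constants $K,\gamma,\alpha>0$. Suppose an efficient estimator of dimension $\lfloor(1+\varepsilon_0)m\rfloor$ satisfies one of the following with probability at least $1/2$, for all $n$, $N$, $m\le n^\alpha$, and $\Lambda\in\mathcal M_f(n,m,N)$:*

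*(i)* $\operatorname{err}(L)\le n^KN^{-\rho(a)-\gamma}$;

*(ii)* $\operatorname{obj}(L)\le n^KN^{1-\rho(a)-\gamma}\min_{\operatorname{rank}L'\le m}\operatorname{obj}(L')$.

*Then $\mathsf{NP}=\mathsf{RP}$.*

The proof is given in Appendix A. The theorem determines the polynomial-time exponent of every transformation in Definition 3.1.

**Corollary 4.4.** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and let $f$ have type $a$. An efficient estimator of dimension $m$ with $\mathbf E\operatorname{err}(L)\le\mathrm{poly}(n)N^{-r}$ throughout $\mathcal M_f$ exists if and only if $r\le\rho(a)$. In particular, $r=1$ is attainable if and only if $a=1/2$.*

*Proof.* Existence is Proposition 4.2. For $a\neq1/2$, the converse follows from Theorem 4.3 and Markov's inequality. For $a=1/2$, apply Lemma 3.1(b) to two constant matrices with $d(\Lambda,\Lambda')=1/2$. Any estimator has expected error $\gtrsim1/N$ on one of them. □

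#### 4.3.1 Hiding a witness in the noise

The reduction starts from a matrix completion problem. When $a\ne1/2$, the noise in a transformed count depends on its mean. We add a known low-rank matrix that puts the missing entries where the noise is high and the specified entries where it is low.

We then scale the completion problem so that its missing entries are smaller than their noise. The counts have almost the same distribution whatever those entries are. We can therefore simulate data from a correctly specified model without knowing the completion.

An estimator that improves on the exponent $\rho(a)$ must nevertheless fit the specified entries accurately. A Schur complement of its output then gives a low-rank completion. The estimator may put very large values in the missing positions, so the sharp exponent requires a completion problem that stays hard with approximate constraints and unbounded entries (Lemma A.1).

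#### 4.3.2 Scope of the lower bound

The theorem is a worst-case statement over $\mathcal M_f$, and different transformations define different models. In the hard instances, $m$ is a power of $n$ that can be arbitrarily small, $N$ is a large power of $n$, and $f(\Lambda)$ is ill-conditioned. We do not claim hardness for Brown models.

Some restriction on the output dimension is necessary, because the raw counts have expected error at most $n^2/N$. Our constant $\varepsilon_0$ is small, and we do not rule out better exponents in dimension $2m$.

## 5 A spectral method for sparse counts

Proposition 4.2 says nothing when $N\le n^2$, which is the usual situation for text. There is a real difficulty in this range. For a small mean, $\mathbf E\sqrt{X_{ij}}\le\Lambda_{ij}\ll\sqrt{\Lambda_{ij}}$, so the square root of the count is badly biased.

The remedy is to take the square root of the parameter instead. With $\Lambda_{ij}=\Theta_{ij}^2$, half the negative log-likelihood is
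$$\sum_{i,j}\Big(\tfrac12\Theta_{ij}^2-X_{ij}\log\Theta_{ij}\Big)$$
up to a constant. This function is strongly convex. At the true parameter, each coordinate of its gradient with $\Lambda_{ij}>0$ has variance exactly $1$, however small the mean. Figure 1 minimizes a smoothed version with a nuclear-norm penalty.

> **SQUARE-ROOT-EMBED**
>
> **Input:** counts $X$, dimension $m$
>
> **Output:** a matrix $L$ of rank at most $m$
>
> **Definitions:** $b:=\sqrt{\log(2n)/n}$, $\ \lambda:=4nb$, $\ h:=(1+\max_{i,j}X_{ij}/b^2)^{-1}$, and $G(\Theta)_{ij}:=\Theta_{ij}-X_{ij}/\max(\Theta_{ij},b)$
>
> 1. Set $\Theta\leftarrow0$.
> 2. Repeat $\lceil h^{-1}\log(1+\|X\|_F/b)\rceil$ times: compute the SVD of $\Theta-hG(\Theta)$, replace each singular value $\sigma$ by $\max(\sigma-h\lambda,0)$, and call the result $\Theta$.
> 3. Return the rank-$m$ SVD of $\Theta-bJ$.

Figure 1: An efficient estimator for the square-root transformation.

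**Theorem 5.1.** *Let $f(t)=\sqrt t$. Let $\Lambda$ be any nonnegative matrix with sum at most $N$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Lambda^{\langle1/2\rangle}$. With probability at least $1-(2n)^{-2}$, the output of Figure 1 satisfies*
$$N\operatorname{err}(L)\lesssim nm\log n+\sum_{i>m}\Big(\sigma_i^2+\sigma_i\sqrt{n\log n}\Big).$$
*In particular, $\operatorname{err}(L)\lesssim nm\log n/N$ if $\Lambda\in\mathcal M_f(n,m,N)$.*

The proof is in Appendix C. The model contains every nonnegative matrix of sum at most $N$ supported on $m$ rows, so it includes the estimation of $nm$ unrelated Poisson means. For $N\ge nm$, the bound is therefore optimal up to the logarithm.

## 6 Related work

Square roots of co-occurrence statistics were used for embeddings by Lebret and Collobert (2014) as well as by Stratos et al. (2015). For untransformed low-rank distributions, Huang et al. (2018) and Jain and Orlitsky (2020) give efficient estimators in total variation. The latter is nearly optimal in that metric, and its guarantee implies squared Hellinger error with exponent $1/2$. McRae and Davenport (2021) treat Frobenius error. The penalized likelihood guarantees of Cao and Xie (2016) and Cao et al. (2020) assume a lower bound on the entries.

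Weighted low-rank approximation was studied by Srebro and Jaakkola (2003). Gillis and Glineur (2011) and Razenshteyn et al. (2016) prove hardness when the data and the weights may be chosen separately. In (1), the weights are determined by the data, and the data come from the model being fitted. Gillis et al. (2026) study the worst-case complexity of entrywise power factorization and the related problem of choosing signs to lower the rank.

Hardness of matrix completion goes back to Peeters (1996), and Hardt et al. (2014) treat approximate completion with bounded entries. Encoding equations as rank conditions is classical (Buss et al., 1999). Lemma A.1 is a version of this idea with the stability that our reduction needs.

The closest precedent for Theorem 4.3 is due to Zhang et al. (2014). They use a worst-case complexity assumption to separate the optimal and polynomial-time prediction errors of regression estimators that must be sparse.

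Figure 1 uses singular value thresholding (Cai et al., 2010). Its analysis follows the nuclear-norm argument of Negahban and Wainwright (2011), with the square-root parametrization removing the need for a lower bound on the means.

## 7 Conclusion

We determined, assuming $\mathsf{NP}\ne\mathsf{RP}$, the best polynomial-time convergence exponent of $m$-dimensional embeddings for Poisson counts whose transformed means have rank $m$. The exponent is attained by the unweighted SVD, and it is statistically optimal only for transformations of square-root type. In this setting, weighting cannot replace variance stabilization.

It remains open whether the same exponents hold when the output dimension may be any constant multiple of $m$. It would also be useful to find the best polynomial-time dependence on $n$ when $a\ne1/2$.

## A Proof of Theorem 4.3

### A.1 A stable completion problem

A *partial matrix* has some entries specified and the others free.

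**Lemma A.1.** *There is an absolute constant $c>0$ for which the following problem is NP-hard. Given a $k\times k$ partial matrix $B$ with specified entries in $\{-1,0,1\}$ and an integer $s\le k$, distinguish:*

- *YES: $B$ has a completion of rank $s$ with all entries in $[-5,5]$.*
- *NO: every real matrix within $k^{-3}$ of $B$ on each specified entry has rank at least $s+ck$.*

*Proof.* We use the following form of the PCP theorem (Feige, 1998). For some $c_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $c_0$ fraction of the clauses. This holds when every clause has three distinct variables and every variable occurs in five clauses. We may assume that the formula is large.

Represent true by $+1$ and false by $-1$. Replace each clause by the equation stating that its three literals and two fresh $\pm1$ variables sum to $1$. This equation can be satisfied exactly when some literal is true. We obtain $e$ equations in $v\le5e$ variables, and each variable occurs in at most five equations.

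**Construction.** Let $s=3v$, and assign a block of three coordinates of $\mathbb R^s$ to each variable. The partial matrix is
$$B=\begin{bmatrix}I_s&Q\\P&C\end{bmatrix}.$$
Each variable contributes two rows $p,p'$ of $P$ and two columns $q,q'$ of $Q$. They are zero outside the variable's block, and inside it they are
$$p=(y,0,1),\qquad p'=(1,y',-1),\qquad q=(x,1,0),\qquad q'=(1,1,z).$$
Here $x,y,y',z$ are four separate free entries. We specify the corresponding entries of $C$ as
$$C_{p,q}=1,\qquad C_{p,q'}=0,\qquad C_{p',q}=0,\qquad C_{p',q'}=1.$$

Each equation $\sum_{l=1}^5\epsilon_lx_l=1$, with signs $\epsilon_l$, contributes one row and one column. In the block of its $l$-th variable, the row is $(1,t_l,0)$ with $t_l$ free, and the column is $(0,-\epsilon_l,0)$. Both are zero elsewhere. In this row of $C$, we specify $0$ in the column $q$ of each of the five variables, and $1$ in the equation's own column.

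Call the entries of $C$ specified so far *tests*. Call a row and a column of $C$ *adjacent* if they involve a common variable. We specify every nonadjacent entry as $0$ and leave the remaining entries free. Each row or column is adjacent to at most $35$ others. The size of $B$ is $k=5v+e\le26e$.

**Completeness.** Given a satisfying assignment, set each $x$ to the value of its variable. Put $y=x$, $y'=z=-x$, and $t_l=-x_l$. Then $PQ$ agrees with every specified entry of $C$. Taking $C=PQ$ gives a completion of rank $s$ with entries in $[-5,5]$.

**Soundness.** Suppose every assignment violates at least $c_0e$ equations. Let $\hat B$ be within $k^{-3}$ of $B$ on the specified entries. Fill the free entries of $P$ and $Q$ with their values in $\hat B$. Denote the resulting rows and columns by $p_i$ and $q_j$. All of them have norm at least $1$. Define the *residual* of a test $(i,j)$ as
$$\frac{|C_{ij}-\langle p_i,q_j\rangle|}{|p_i||q_j|}.$$

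We claim that for some absolute $\eta>0$, an equation is satisfied by the signs of its $x$ entries whenever its own tests and those of its variables all have residual at most $\eta$.

The four residuals of a variable are
$$\frac{|xy-1|}{\sqrt{(1+x^2)(1+y^2)}},\quad\frac{|y+z|}{\sqrt{(1+y^2)(2+z^2)}},\quad\frac{|x+y'|}{\sqrt{(1+x^2)(2+y'^2)}},\quad\frac{|y'-z|}{\sqrt{(2+y'^2)(2+z^2)}}.$$
They extend continuously to the compact space $(\mathbb R\cup\{\infty\})^4$. The last three vanish together only when $x=y=-y'=-z$. The first equals $1$ at $x=y=\infty$. Hence all four vanish only when $x=\pm1$. By compactness, a small enough $\eta$ forces $x$ to lie within $0.01$ of $\pm1$.

Now consider the equation's row, and put $T=\max_l|t_l|$. Its tests give
$$|x_l+t_l|\le2\sqrt5\,\eta(1+T),\qquad\Big|1+\sum_l\epsilon_lt_l\Big|\le5\eta(1+T).$$
For small $\eta$, the first inequality forces $T\le2$, and both right sides are then at most $0.01$. Thus the integer $\sum_l\epsilon_l\operatorname{sign}(x_l)$ is within $0.11$ of $1$. This proves the claim.

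Each test is relevant to at most five equations. Therefore at least $c_0e/5$ tests have residual above $\eta$. Say that two tests *conflict* if the row of one is adjacent to the column of the other. Each test conflicts with at most $2\cdot35^2$ others. Greedy selection gives at least $ck$ tests with residual above $\eta$ and no conflicts, for an absolute $c>0$.

The upper left block of $\hat B$ is $I_s+E$ with $\|E\|\le k^{-2}$. Let $S$ be its Schur complement in $\hat B$, so that $\operatorname{rank}\hat B=s+\operatorname{rank}S$. The actual rows and columns of the off-diagonal blocks differ from $p_i$ and $q_j$ by at most $k^{-2}$ in norm. Also $\|(I_s+E)^{-1}-I_s\|\le2k^{-2}$. Hence, on every specified entry of $C$,
$$\frac{S_{ij}}{|p_i||q_j|}=\frac{C_{ij}-\langle p_i,q_j\rangle}{|p_i||q_j|}+O(k^{-2}).$$

Restrict this rescaled matrix to the rows and columns of the selected tests. Its diagonal entries have magnitude at least $\eta-O(k^{-2})$. Its other entries are $O(k^{-2})$, since nonadjacent pairs have $C_{ij}=\langle p_i,q_j\rangle=0$. For large $k$, it is strictly diagonally dominant and hence invertible. So $\operatorname{rank}S\ge ck$. □

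### A.2 From a partial matrix to counts

Write $\rho=\rho(a)<1$. Decreasing $\gamma$ or $\alpha$ weakens the hypothesis of the theorem, so assume $\gamma<1-\rho$ and $\alpha\le1$. Put
$$\delta:=\gamma/8,\qquad\phi(x):=f(x^2).$$
Then $\phi'(x)\asymp x^{2a-1}$ for $x\ge1$. Fix an integer $\ell_0\ge\phi(1)$.

Given an instance $(B,s)$ of Lemma A.1 with $k$ large, set
$$m:=k+s+1,\qquad n:=(3k)^{\lceil1/\alpha\rceil},\qquad R:=n^{K'},\qquad N:=n^2R^2.$$
Here $K'$ is a sufficiently large integer depending only on $f$, $K$, and $\gamma$. Note that $m\le3k\le n^\alpha$.

Let $F\in\{0,1\}^{k\times k}$ indicate the free entries of $B$. For a constant $\theta\in(0,1]$ and a completion $B'$ with entries in $[-5,5]$, define
$$M:=\begin{bmatrix}\theta^2I_k&\theta I_k\\\theta F&F\end{bmatrix},\qquad[B']:=\begin{bmatrix}0&0\\0&B'\end{bmatrix},$$
each padded with zeros to size $n\times n$. The matrix $M$ has rank $k$. Call the positions of the free entries in block $(2,2)$ *hidden*. Define
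$$L(B'):=\ell J\pm\tau M+\beta[B'],\tag{2}$$
with the sign and the rational parameters chosen as follows.

**Case $a>1/2$.** Use the plus sign and
$$\theta=1,\qquad\beta\asymp R^{2a-1-\delta},\qquad\tau=\lfloor(\phi(R)-\ell_0)/2\rfloor\asymp R^{2a},\qquad\ell=\ell_0+6\beta.$$
Since $\delta<1-\rho<2a-1$, we have $1\ll\beta\ll\tau$. Put $x_{ij}:=\phi^{-1}(L(B')_{ij})$. As $\phi(x)-\phi(1)\asymp x^{2a}-1$,
$$x_{ij}\asymp R\ \text{ if }M_{ij}\ne0,\qquad x_{ij}\asymp\beta^{1/(2a)}\asymp R^{1-\rho-\delta\rho}\ \text{ otherwise}.\tag{3}$$

**Case $a<1/2$.** Use the minus sign and
$$\beta\asymp R^{-\delta},\qquad\tau=\lfloor\phi(R)-\ell_0\rfloor-1,\qquad\ell=\ell_0+\tau+6\beta.$$
Both $\tau$ and $\phi(R)-\phi(R^{1-\delta})$ have order $R^{2a}$ if $a>0$, and order $\log R$ if $a=0$. So we can fix a rational constant $\theta\in(0,1)$ such that $\theta\tau+2\le\phi(R)-\phi(R^{1-\delta})$ for large $R$. The entries of $M$ equal $1$ in hidden positions and are at most $\theta$ elsewhere. With $x_{ij}$ defined as above,
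$$x_{ij}\asymp1\ \text{ if }(i,j)\text{ is hidden},\qquad x_{ij}\ge R^{1-\delta}\ \text{ otherwise}.\tag{4}$$

In both cases $1\le x_{ij}\le R$. Hence $\Lambda(B'):=f^{-1}(L(B'))$ has sum at most $N$. Let $B^0$ be the completion with all free entries zero.

First, we show that the counts reveal almost nothing about the completion.

**Lemma A.2.** *Let $B^*$ be the completion promised in the YES case. Then $\Lambda(B^*)\in\mathcal M_f(n,m,N)$. The laws of the counts under $\Lambda(B^*)$ and $\Lambda(B^0)$ are within total variation distance $0.05$.*

*Proof.* By (2), $L(B^*)$ has rank at most $1+k+s=m$.

The matrices $L(B^*)$ and $L(B^0)$ differ only in hidden positions, and there by at most $5\beta$. Between the two preimages of such an entry, $\phi'\asymp R^{2a-1}$ in the first case and $\phi'\asymp1$ in the second. In both cases the preimages differ by $O(R^{-\delta})$. Thus $d(\Lambda(B^*),\Lambda(B^0))\lesssim kR^{-\delta}$, and Lemma 3.1(b) applies. □

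From now on, $L^*:=L(B^*)$ and $x_{ij}:=\phi^{-1}(L^*_{ij})$. Next, we turn either guarantee of the theorem into an entrywise bound.

**Lemma A.3.** *Put $D:=R^{1-\rho-\gamma/2}$. On counts drawn from $\Lambda(B^*)$, with probability at least $0.49$ the estimator's output satisfies*
$$|L_{ij}-L^*_{ij}|\lesssim D\,x_{ij}^{2a-1}\quad\text{at every position that is not hidden.}\tag{5}$$

*Proof.* Suppose (i) holds, and let $\hat x_{ij}:=\sqrt{\hat\Lambda_{ij}}$. Then
$$|\hat x_{ij}-x_{ij}|\le\sqrt{N\operatorname{err}(L)}\le n^{K/2+1}R^{1-\rho-\gamma}\le D.$$
By (3) and (4), every position that is not hidden has $x_{ij}\gtrsim R^{1-\rho-\delta}$, which is much larger than $D$. So $\hat x_{ij}\in[x_{ij}/2,2x_{ij}]\subset(1,\sqrt N)$. The entry was therefore not clipped, and $L_{ij}=\phi(\hat x_{ij})$. The mean value theorem gives (5).

Suppose instead that (ii) holds. By Lemma 3.1(a) and Markov's inequality, with probability at least $0.99$ we have $|\sqrt{X_{ij}}-x_{ij}|\le10n$ for all $i,j$. Since $x_{ij}\ge1$, on this event $1+X_{ij}$ and $x_{ij}^2$ are within a factor $n^{O(1)}$ of each other, and
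$$|f(X_{ij})-L^*_{ij}|\le n^{O(1)}x_{ij}^{2a-1}.$$
The exponents written $O(1)$ do not depend on $K'$. It follows that $\operatorname{obj}(L^*)\le n^{O(1)}$, and so $\operatorname{obj}(L)\le n^{O(1)}R^{2(1-\rho-\gamma)}$. Bounding each term of (1) by the whole sum gives
$$|L_{ij}-f(X_{ij})|\le n^{O(1)}R^{1-\rho-\gamma}x_{ij}^{2a-1}.$$
The triangle inequality gives (5) for large $K'$. □

Finally, we extract a completion. Let $H$ be the upper left $2k\times2k$ submatrix of $(L-\ell J)/\beta$, divided into $k\times k$ blocks.

**Lemma A.4.** *If (5) holds, then $H_{11}$ is invertible, and*
$$\hat B:=H_{22}-H_{21}H_{11}^{-1}H_{12}$$
*is within $k^{-3}$ of $B$ on every specified entry.*

*Proof.* Put $\xi:=R^{-\gamma/4}$. We first compare the error in (5) with $\beta$.

If $a>1/2$ and $M_{ij}=0$, then (3) gives
$$Dx_{ij}^{2a-1}=(D/x_{ij})\,x_{ij}^{2a}\lesssim R^{\delta-\gamma/2}\beta\le\xi\beta.$$
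If $a>1/2$ and $M_{ij}\ne0$, it gives $Dx_{ij}^{2a-1}\lesssim R^{-\rho}\tau$. If $a<1/2$, then (4) gives, outside the hidden positions,
$$Dx_{ij}^{2a-1}\le R^{\delta(1-2a)-\gamma/2}\lesssim R^{2\delta-\gamma/2}\beta=\xi\beta.$$

Let $\kappa:=\pm\tau/\beta$, with the sign used in (2), so that $|\kappa|\ge1$. In both cases, $H_{22}$ equals $B+O(\xi)$ on the specified entries, and
$$H_{11}=\kappa\Delta_1+E_1,\qquad H_{12}=\kappa\Delta_2+E_2,\qquad H_{21}=\kappa F'+E_3,$$
where:

- $\Delta_1,\Delta_2$ are diagonal, with diagonal entries in $[\theta^2/2,2]$;
- $F'$ is supported on the free entries of $B$ and has entries in $[0,2]$;
- $E_1,E_2,E_3$ have entries $O(\xi)$.

For $a>1/2$, the larger errors on the support of $M$ have been absorbed into $\Delta_1$, $\Delta_2$, and $F'$.

Each $E_l$ has spectral norm $O(k\xi)$, which is small, so $H_{11}$ is invertible. Using $\|F'\|\le2k$, we get
$$\begin{aligned}H_{21}H_{11}^{-1}H_{12}&=\kappa\,(F'+E_3/\kappa)(\Delta_1+E_1/\kappa)^{-1}(\Delta_2+E_2/\kappa)\\&=\kappa F'\Delta_1^{-1}\Delta_2+E_4,\qquad\|E_4\|\lesssim k^2\xi.\end{aligned}$$
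Multiplication by a diagonal matrix does not enlarge the support. Hence $F'\Delta_1^{-1}\Delta_2$ vanishes on every specified entry. On those entries $\hat B=B+O(k^2\xi)$, and this error is below $k^{-3}$ for large $K'$. □

*Proof of Theorem 4.3.* Given $(B,s)$, draw counts from $\Lambda(B^0)$. The means are polynomially bounded and can be computed by bisection, so this can be done in polynomial time to total variation error $0.01$. Run the estimator, form $H$, and compute $\hat B$ in exact rational arithmetic. Accept if $H_{11}$ is invertible and $\hat B$ is within $k^{-3}$ of $B$ on the specified entries. Since $n$ and $N$ are polynomial in $k$, so is the running time.

In the YES case, Lemmas A.2–A.4 show that we accept with probability at least $0.49-0.05-0.01>1/3$.

Set $\varepsilon_0:=c/4$. Whenever $H_{11}$ is invertible,
$$\operatorname{rank}\hat B=\operatorname{rank}H-k\le(1+\varepsilon_0)m+1-k\le s+2+3\varepsilon_0k<s+ck$$
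for large $k$. So we never accept in the NO case. By Lemma A.1, $\mathsf{NP}=\mathsf{RP}$. □

## B Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Take the grid $g_l=l/(nN)$ for $0\le l\le\lceil nN^{3/2}\rceil$. Call two members of $\mathcal M_f$ equivalent if they give the same sign to $f(\Lambda_{ij})-f(g_l^2)$ for all $i,j,l$. Equivalent members satisfy $d(\Lambda,\Lambda')\le1/N$.

Writing $f(\Lambda)=UV^\top$ makes these expressions quadratic polynomials in $2nm$ variables. Any $p$ quadratic polynomials in $v\le p$ variables have at most $(O(p/v))^v$ sign patterns (Warren, 1968; Pollack and Roy, 1993). A set $\mathcal N$ of representatives therefore has $\log|\mathcal N|\lesssim nm\log(nN)$.

Return $f(\hat\Lambda)$, where $\hat\Lambda$ maximizes the likelihood over $\mathcal N$. Let $\Lambda^\circ$ represent the true matrix. Under $\Lambda^\circ$, Markov's inequality and Lemma 3.1(b) show that any $\Lambda'$ is at least as likely as $\Lambda^\circ$ with probability at most $e^{-d(\Lambda',\Lambda^\circ)^2/2}$. Thus
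$$d(\hat\Lambda,\Lambda^\circ)^2\le2\log(N|\mathcal N|)$$
except with probability $1/N$. Under $\Lambda$, the failure probability is at most $2/N$. Since the error never exceeds $2$, the result follows. □

*Proof of Proposition 4.2.* Put $Y=f(\min(X,N))$ and $\phi(x)=f(x^2)$. Since $f(\Lambda)$ has rank at most $m$,
$$\|L-f(\Lambda)\|_F\le2\|Y-f(\Lambda)\|_F.$$
Clipping $L$ does not increase its error. Truncating $X$ at $N$ preserves the bound in Lemma 3.1(a).

Let $x,y\in[0,\sqrt N]$. For $a\ge1/2$, integrating $\phi'$ gives
$$|\phi(x)-\phi(y)|\lesssim N^{a-1/2}(1+|x-y|),\qquad|x-y|\lesssim1+|\phi(x)-\phi(y)|^{1/(2a)}.$$
The first inequality gives $\mathbf E\|L-f(\Lambda)\|_F^2\lesssim n^2N^{2a-1}$. The second and Jensen's inequality then give $\mathbf E\,d(\hat\Lambda,\Lambda)^2\lesssim n^2N^{1-1/(2a)}$.

For $a<1/2$, we have instead
$$|\phi(x)-\phi(y)|\lesssim1+|x-y|,\qquad|x-y|\lesssim1+N^{1/2-a}|\phi(x)-\phi(y)|.$$
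These give $\mathbf E\|L-f(\Lambda)\|_F^2\lesssim n^2$ and then $\mathbf E\,d(\hat\Lambda,\Lambda)^2\lesssim n^2N^{1-2a}$. In both cases, inverse-polynomial numerical accuracy suffices. □

## C Proof of Theorem 5.1

Let $\Psi:=\Lambda^{\langle1/2\rangle}$ and $\Theta^*:=\Psi+bJ$. Then $G(\Theta^*)=A-W$, where
$$A_{ij}:=\Theta^*_{ij}-\frac{\Lambda_{ij}}{\Theta^*_{ij}}\in[0,2b],\qquad W_{ij}:=\frac{X_{ij}-\Lambda_{ij}}{\Theta^*_{ij}}.$$

**Lemma C.1.** *$\|W\|\le\lambda$ with probability at least $1-(2n)^{-2}$.*

*Proof.* For independent random symmetric matrices $Y_l$ and any $b>0$, Tropp (2012, Theorem 3.6) gives
$$\Pr\Big(\lambda_{\max}\Big(\sum_lY_l\Big)\ge\lambda\Big)\le e^{-b\lambda}\operatorname{tr}\exp\Big(\sum_l\log\mathbf Ee^{bY_l}\Big).$$
Let $S_{ij}$ be the symmetric $2n\times2n$ matrix with $1/\Theta^*_{ij}$ in positions $(i,n+j)$ and $(n+j,i)$, and zeros elsewhere. Put $Y_{ij}=(X_{ij}-\Lambda_{ij})S_{ij}$. The largest eigenvalue of $\sum Y_{ij}$ is $\|W\|$.

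Since $\|bS_{ij}\|\le1$,
$$\log\mathbf Ee^{bY_{ij}}=\Lambda_{ij}(e^{bS_{ij}}-I-bS_{ij})\preceq b^2\Lambda_{ij}S_{ij}^2.$$
Also $\sum\Lambda_{ij}S_{ij}^2\preceq nI$. The failure probability is thus at most $2ne^{nb^2-b\lambda}=(2n)^{-2}$. □

*Proof of Theorem 5.1.* Each coordinate of $G$ has slope between $1$ and $1/h$. Singular value thresholding is the proximal map of $h\lambda\|\cdot\|_*$ (Cai et al., 2010), so it is nonexpansive. Step 2 is therefore a contraction with factor $1-h$.

Its fixed point $\hat\Theta$ satisfies $G(\hat\Theta)=-\lambda Z$ for a subgradient $Z$ of the nuclear norm at $\hat\Theta$. The first iterate has Frobenius norm at most $h\|X\|_F/b$, so $\|\hat\Theta\|_F\le\|X\|_F/b$. The last iterate is consequently within distance $1$ of $\hat\Theta$.

Put $\Delta:=\hat\Theta-\Theta^*$. The lower bound on the slope of $G$ gives
$$\|\Delta\|_F^2\le\langle G(\hat\Theta)-G(\Theta^*),\Delta\rangle=-\lambda\langle Z,\Delta\rangle+\langle W,\Delta\rangle-\langle A,\Delta\rangle.\tag{6}$$

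Let $\Psi_m$ be the rank-$m$ SVD of $\Psi$. Put $t:=\sum_{i>m}\sigma_i$ and $\Theta_m:=\Psi_m+bJ$. Let $\Delta_\perp$ be obtained from $\Delta$ by projecting away the column space of $\Theta_m$ on the left and its row space on the right.

Then $\Delta_\parallel:=\Delta-\Delta_\perp$ has rank at most $2m+2$ and Frobenius norm at most $\|\Delta\|_F$. Moreover, $\|\Theta_m+\Delta_\perp\|_*=\|\Theta_m\|_*+\|\Delta_\perp\|_*$. Hence
$$\langle Z,\Delta\rangle\ge\|\hat\Theta\|_*-\|\Theta^*\|_*\ge\|\Delta_\perp\|_*-\|\Delta_\parallel\|_*-2t.$$

On the event of Lemma C.1, $\langle W,\Delta\rangle\le\lambda(\|\Delta_\perp\|_*+\|\Delta_\parallel\|_*)$. Also $\|A\|_F\le2nb=\lambda/2$. Substituting in (6),
$$\|\Delta\|_F^2\le\lambda\big(2\sqrt{2m+2}+\tfrac12\big)\|\Delta\|_F+2\lambda t,$$
so $\|\Delta\|_F^2\lesssim m\lambda^2+\lambda t$.

Finally, the optimality of the SVD in step 3 gives
$$\|L-\Psi\|_F\le\|\Psi_m-\Psi\|_F+2(\|\Delta\|_F+1).$$
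Clipping does not increase this error, and $\lambda^2=16n\log(2n)$. □
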